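\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\aS}{\mathcal{S}}
\newcommand{\aW}{\mathcal{W}}
\newcommand{\aB}{\mathcal{B}}
\newcommand{\test}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Time}{\mathsf{Time}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tcov}{t_{\mathrm{cov}}}

\title{The Time and Memory Needed to Monitor Static Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

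\begin{document}
\maketitle

\begin{abstract}
A runtime monitor for algorithmic fairness should be statistically sound, use little memory, and need no model of the system. For general long-run properties of Markov chains, the known small-memory monitors must be given a bound on the mixing time. We determine the cost of doing without one. Consider a fully observed chain with $d$ states and stationary distribution $\pi$, and a frequency with asymptotic variance $\sigma^2$. On every rapidly mixing chain, reversible or not, the best sound monitor with $s$ bits of memory reaches an interval of length $\eps$ after
\[
\frac{\sigma^2}{\eps^2}+\frac1\eps+\max_y\frac1{\pi(y)}+\frac1s\sum_y\frac1{\pi(y)}
\]
observations, up to polylogarithmic factors. The last term is at least $d^2/s$. The lower bound holds even for monitors designed for the given chain, and the quadratic barrier extends to demographic parity. The upper bound is attained by one uniformly sound monitor, which handles all bounded specification expressions. For arbitrary mixing times, and also under partial observation, we show that the optimal time is, up to a universal constant, the sum of two explicit statistical terms and the time needed to test that no state has been missed. Our main tool is a version of Matthews' cover-time bound for observers with bounded memory, in which the logarithm becomes a power.
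\end{abstract}

\section{Introduction}

A fairness monitor watches a deployed decision-maker and reports, after each event, an interval that contains the long-run bias of the system with high probability. It is meant to run beside the system on a few registers, without a model. Henzinger, Karimi, Kueffner, and Mallik~\cite{HKKM} build such monitors for unknown Markov chains (MCs) and partially observed Markov chains (POMCs). Their properties are bounded specification expressions (BSEs), which are arithmetic combinations of long-run averages.

Their monitor for general BSEs needs a stationary start and a bound on the mixing time. That bound multiplies the number of observations, which reaches about $10^{12}$ in their lending example. They avoid the bound only for expressions over individual transition probabilities of a fully observed chain. The first direction they leave open is efficient monitoring of the whole language under full observation. Behind it lies a basic question: \emph{can a monitor be sound, small, and fast without being told how quickly the system mixes?}

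We show that it cannot, and we find the optimal compromise. Soundness needs neither a mixing-time bound nor stationarity, and a few registers suffice to converge at the rate of the central limit theorem. Before its first informative verdict, however, the monitor must rule out that some state has not yet been visited, because that state might capture the system for most of its future. With enough memory this takes no longer than visiting all $d$ states. With $s$ bits it takes about $d^2/s$ observations or more on \emph{every} rapidly mixing chain, that is, every chain whose mixing time is polylogarithmic in $d$.

The contributions are the following.
\begin{enumerate}
\item \textbf{A decomposition for POMCs:} For every irreducible POMC and every memory size, the optimal time for monitoring a frequency is the time of a \emph{coverage test} plus two statistical terms, up to a universal constant and logarithmically many additional bits (Thm.~\ref{thm:decomp}). Memory and observability affect only the coverage test, which does not depend on the precision.
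\item \textbf{Monitoring BSEs on MCs:} We give a uniformly sound monitor with adjustable memory that knows only the state space (Thm.~\ref{thm:monitor}).
\item \textbf{The time--memory trade-off:} We prove lower bounds that hold chain by chain and match this monitor, up to polylogarithmic factors, on all rapidly mixing chains (Thm.~\ref{thm:main} and Thm.~\ref{thm:bse}). They follow from a Matthews bound with memory, which needs no mixing assumption (Thm.~\ref{thm:matthews}).
\item \textbf{Robustness of the barrier:} Neither a loose bound on the mixing time nor a lower bound on the transition probabilities removes the barrier (Prop.~\ref{prop:loose} and Prop.~\ref{prop:pmin}).
\end{enumerate}

\subsection{Motivating Examples}

\noindent\textbf{Lending with detailed records:}
Refine the lending model of~\cite{HKKM} so that a state contains the applicant's full record and the stage of the application. Suppose that the $d$ states are about equally frequent and that the system forgets its past within a few applications. Four counters estimate demographic parity accurately after about $1/\eps^2$ events. An auditor who does not take fast mixing on trust must also exclude that some unseen records start a long discriminatory regime. Up to logarithmic factors, this takes $d$ events with one bit per state, and $d^2$ events with a constant number of registers.

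\smallskip
\noindent\textbf{Admissions with rare profiles:}
Suppose that, in a rapidly mixing admission process, the $N$ rarest applicant profiles each occur with frequency $p$. Up to logarithmic factors, a monitor with enough memory waits $1/p$ steps for all of them together. A monitor with $s$ bits needs at least $N/(ps)$ steps, even if these profiles contribute almost nothing to the monitored value.

\subsection{Related Work}

Runtime monitoring of fairness goes back to Albarghouthi and Vinitsky~\cite{AV}, who treat independent samples. We use the framework of~\cite{HKKM}. Cano et al.~\cite{CHK} survey the area.

Intervals that need no mixing-time bound are known when memory is plentiful. Hsu et al.~\cite{Hsu} give them for reversible chains using $O(d^2)$ space, and Wolfer and Kontorovich~\cite{WK} treat non-reversible chains. Sethi et al.~\cite{Sethi} give sequential tests that are optimal as the error probability tends to zero. Kueffner et al.~\cite{KMWW} give anytime-valid verification for decision processes with known support. Daca et al.~\cite{Daca} verify long-run properties from a lower bound on the transition probabilities. All of these methods store transition counts or the explored graph. The obstacle posed by an unvisited state is familiar from sampling the stationary law of an unknown chain~\cite{LW,PW}.

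On the memory side, the closest works are by Raz and Zhan~\cite{RZ} and Dinur~\cite{Dinur}. The former prove a quadratic time--space bound for the zero-error coupon collector with independent uniform samples, and the latter proves bounded-error bounds in the same random-query model. The idea of dividing the information in a short message among independent sources is from Shamir~\cite{Shamir} and Braverman et al.~\cite{BGMNW}. We claim no novelty for the special case of independent uniform observations. What is new, to our knowledge, is a time--memory bound for every Markov chain, together with a matching monitor. The proof also uses Doob's $h$-transform, the Poisson representation of jump processes~\cite[Ch.~6]{EK}, Khas'minskii's iteration~\cite{Khas}, and a stopping argument in the style of Hellinger processes~\cite{JS}.

\section{Preliminaries}

\subsection{Basic Notation}

We write $\lg x=\log_2(2x)$ and $\spn(g)=\max g-\min g$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. For distributions $p,p'$ let $\Hel(p,p')=\sum_z(\sqrt{p(z)}-\sqrt{p'(z)})^2$. We use the standard inequalities $\Hel\le\KL$, $\Hel\le2\TV$, and $2\TV^2\le\KL$, where $\TV$ is total variation distance and $\KL$ is relative entropy in nats.

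\subsection{Markov Chains}

\paragraph{Syntax.}
Fix a set $\aS$ of $d\ge2$ states and a labeling $\ell\colon\aS\to\aW$, both known to the monitor. A POMC is given by an unknown stochastic matrix $P$ on $\aS$ and an initial state $x$. Its run $X_0,X_1,\dots$ has law $\prob^P_x$, and the monitor sees $\ell(X_0),\ell(X_1),\dots$. It is an MC if $\ell$ is injective. Throughout, $P$ is irreducible with stationary distribution $\pi$, and we omit the superscript $P$. The chain may be periodic and non-reversible.

\paragraph{Hitting and mixing times.}
For nonempty $B\subseteq\aS$ let $\theta_B=\min\{t\ge0\mid X_t\in B\}$, and define
\[
H(B)=\max_x\expe_x\theta_B,\qquad H=\max_{y\in\aS}H(y),\qquad K=\sum_{y\in\aS}H(y).
\]
The cover time $\tcov$ is the expected time to visit all states from the worst start. Matthews' bound~\cite{Matthews,AF} gives $\tcov\le H(1+\ln d)$.

Let $\tau$ be the least integer such that, for some random time $\Gamma\le\tau$ independent of the run, the laws of $X_\Gamma$ from any two initial states are within total variation $1/2$. It is finite also for periodic chains, and it is at most the usual mixing time. Adding $j$ independent copies of $\Gamma$ reduces the distance to at most $2^{-j}$.

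\paragraph{The Poisson equation.}
For $g\colon\aS\to\mathbb R$ let $h_g$ solve $h_g-Ph_g=g-\pi(g)$. The solution is unique up to an additive constant. The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $g\colon\aS\to\mathbb R$.
\begin{enumerate}
\item[(a)] $\spn(h_g)\le\min(H,2\tau)\spn(g)$. If $g\ge0$, then $\spn(h_g)\le H\pi(g)$.
\item[(b)] If $Q$ is irreducible with stationary distribution $\pi_Q$, then $\pi_Q(g)-\pi(g)=\pi_Q((Q-P)h_g)$.
\item[(c)] If $g\ge0$, then $\expe_x\sum_{t<u}g(X_t)\le(u+H)\pi(g)$.
\item[(d)] $H(B)\ge1/\pi(B)-1$ and $1/(2\pi(y))\le H(y)\le2\tau/\pi(y)$. In particular, $H\ge d/2$ and $K\ge d^2/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Optional stopping gives
\begin{equation}\label{eq:poisson}
h_g(x)-h_g(y)=\expe_x\sum_{t<\theta_y}\bigl(g(X_t)-\pi(g)\bigr),
\end{equation}
which proves the bounds in (a) that involve $H$. Stopping at $\Gamma$ instead gives $\spn(h_g)\le\tau\spn(g)+\spn(h_g)/2$. For (b), integrate the Poisson equation against $\pi_Q=\pi_QQ$. For (c), run for $u$ steps and then until the chain is at $x$. During such a cycle, the expected number of visits to $z$ is $\pi(z)$ times the expected length of the cycle~\cite[Ch.~2]{AF}. The first bound in (d) follows from Kac's return-time formula, and the second also uses $H(y)\ge1$. The third follows from (a) and \eqref{eq:poisson}, with $g$ the indicator of $y$.
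\end{proof}

\subsection{Bounded Specification Expressions}

Following~\cite{HKKM}, an \emph{atom} of arity $q\ge1$ is a function $\nu\colon\aW^q\to[0,1]$. We assume that its values are multiples of a fixed rational. Put $\nu_t=\nu(\ell(X_t),\dots,\ell(X_{t+q-1}))$. The value of the atom is the long-run average $\mu=\expe_\pi\nu_0$. A BSE $\varphi$ combines atoms and constants by addition, multiplication, and division. Its value $\varphi(P)$ is defined when no denominator vanishes, and we consider only this case. Its value on a periodic word is defined in the same way. A \emph{frequency} is an atom of arity one with values in $\{0,1\}$.

The windows $Y_t=(X_t,\dots,X_{t+q-1})$ form an irreducible chain on their support. Let $h$ solve the Poisson equation of $\nu$ for this chain, and define
\[
\Delta=\spn(h),\qquad v(y)=\operatorname{Var}(h(Y_1)\mid Y_0=y),\qquad \sigma^2=\expe_\pi v(Y_0).
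\]
Then $\sigma^2$ is the variance in the central limit theorem for $\nu_t$. Lemma~\ref{lem:basic}(a), applied to the window chain, gives $\sigma\le\Delta\le2(\tau+q)$. A frequency with $0<\mu<1$ has $1/2\le\Delta\le H$.

\subsection{Monitors}

An \emph{$s$-bit monitor} has a memory in $\{0,1\}^s$. At time $t$ it draws its new memory from a distribution that depends on $t$, the old memory, and $\ell(X_t)$. Its output is an interval $I_t$ determined by $t$ and the new memory. Randomness, the clock, the program, and computation within a step are free. Our lower bounds therefore cover all register monitors whose registers hold $s$ bits in total.

\section{Monitoring with Bounded Memory}

\paragraph{Soundness.}
We use the two notions of~\cite{HKKM}, over the class of all irreducible matrices $Q$ on $\aS$ and all initial states $x$. A monitor is \emph{$\delta$ pointwise sound} if $\prob^Q_x(\varphi(Q)\in I_t)\ge1-\delta$ for all $Q,x,t$. It is \emph{$\delta$ uniformly sound} if $\prob^Q_x(\forall t\colon\varphi(Q)\in I_t)\ge1-\delta$ for all $Q,x$.

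\begin{definition}[Monitoring time]\label{def:time}
For a fixed BSE, $\Time(P,s,\eps)$ is the least $T$ such that some $\frac1{20}$ pointwise sound $s$-bit monitor satisfies $\prob^P_x(|I_T|\le\eps)\ge\frac9{10}$ for all $x$.
\end{definition}

The monitor may be designed for $P$. It must be sound on all chains, but it needs to be fast only on $P$.

\begin{problem}\label{prob}
Determine $\Time(P,s,\eps)$, and attain it with a uniformly sound monitor that does not know $P$.
\end{problem}

\paragraph{Coverage.}
The answer involves a task that mentions neither the specification nor the precision.

\begin{definition}[Coverage test]
Let $\aB$ be a family of disjoint nonempty subsets of $\aS$. A \emph{$\aB$-test} of length $T$ for $P$ is a monitor that accepts or rejects at time $T$ and satisfies:
\begin{enumerate}
\item[(C1)] $\prob^P_x(\text{accept})\ge\frac45$ for all $x$;
\item[(C2)] $\prob^Q_x(\text{accept and }\theta_B>T)\le\frac1{10}$ for all stochastic matrices $Q$ on $\aS$, all $x$, and all $B\in\aB$.
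\end{enumerate}
A \emph{coverage test} is a test for the family of all singletons. The least length of an $s$-bit coverage test for $P$ is denoted by $\Cov(P,s)$.
\end{definition}

Both $\Time$ and $\Cov$ are infinite if no such monitor exists. Taking $Q=P$ shows that a coverage test has $\prob_x(\theta_y\le T)\ge0.7$ for all $x,y$. Hence
\begin{equation}\label{eq:wait}
\Cov(P,s)\ge H/2 .
\end{equation}

\section{Monitoring on POMCs}

In this section we show that monitoring and coverage testing are equivalent, up to two statistical terms.

\subsection{Key Idea}

Suppose that the partial sums of $\nu_t-z$ are likely to stay in a narrow band for $n$ steps, from every initial state. Averaging over $\pi$ then shows that $\mu$ is close to $z$. So if $z$ is a bad estimate, there is a state from which the sums are likely to leave the band. The monitor need not know which state this is. It only needs to know that the state was visited.

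\subsection{Monitoring Algorithm}

\paragraph{One round.}
Algorithm~\ref{alg:round} reads $5n$ observations, indexed from $0$. It stores the last $q$ observations, the memory of a test $\test$, and a constant number of registers of $O(\lg n)$ bits.

\begin{algorithm}[ht]
\caption{$\mathit{Round}(n,\test)$, for $n\ge q$ and a test $\test$ of length at most $n$}\label{alg:round}
\begin{algorithmic}[1]
\State $\hat\mu\gets\frac1n\sum_{t<n}\nu_t$ \Comment{point estimate}
\State start $\test$ at time $t_0=n+q$
\State meanwhile, track $S_u=\sum_{t_0\le t<t_0+u}(\nu_t-\hat\mu)$ for $0\le u\le2n$
\State $R\gets\max_uS_u-\min_uS_u$ \Comment{running maximum and minimum}
\State \Return $[\hat\mu\pm20(R+q)/n]$ if $\test$ accepted, and $[0,1]$ otherwise
\end{algorithmic}
\end{algorithm}

\paragraph{Confidence interval.}
An \emph{epoch} consists of an odd number $L$ of consecutive rounds. Its output is the interval from the median of the left endpoints to the median of the right endpoints. The next theorem states that one epoch, run with the best coverage test, is optimal.

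\begin{theorem}\label{thm:decomp}
Consider an irreducible POMC and a frequency with value $\mu$, and let $0<\eps<\min(\mu,1-\mu)$. Put
\[
U=\Cov(P,s)+\frac\Delta\eps+\frac{\sigma^2}{\eps^2}.
\]
Then $\Time(P,s,\eps)\gtrsim U$. If $U<\infty$, then $\Time(P,s+O(\lg U),\eps)\lesssim U$.
\end{theorem}

Under partial observation $\Cov(P,s)$ can be infinite, for instance when a chain that avoids some state produces the same law of observations as $P$. The theorem then says that the frequency cannot be monitored without further assumptions.

\subsection{Technical Proofs of Correctness}

\paragraph{The upper bound.}
We first make the key idea precise.

\begin{lemma}\label{lem:range}
Let $z\in[0,1]$, $r\ge0$, $p>0$, and $S_u=\sum_{t<u}(\nu_t-z)$. If $\prob_x(\max_{u\le n}|S_u|\le r)\ge p$ for every $x$, then $n|\mu-z|\le(r+q)/p$.
\end{lemma}
\begin{proof}
Cut the indices $0,\dots,n-1$ into segments as follows. If $u\le n$ is the first index with $|S_u|>r$, begin the next segment at time $u+q-1$, and repeat with the sum reset to zero. If there is no such index, the current segment is the last. Since $S_u$ is determined by $X_0,\dots,X_{u+q-2}$, each segment begins at a stopping time. Given the past, it is the last one with probability at least $p$. Each segment contributes at most $r+q$ to $|S_n|$. Therefore $\expe_x|S_n|\le(r+q)/p$ for every $x$. Finally, $\expe_\pi S_n=n(\mu-z)$.
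\end{proof}

\begin{lemma}\label{lem:epoch}
Let $\test$ satisfy (C2) for all singletons. From every initial state, with probability at least $1-e^{-L/50}$, the output of an epoch contains $\mu$. If $\test$ also satisfies (C1), then with the same probability the output contains $\mu$ and has length $\lesssim\sigma/\sqrt n+(\Delta+q)/n$.
\end{lemma}
\begin{proof}
Consider one round, and condition on the run up to time $t_0$, which determines $\hat\mu$. The variable $R$ has finitely many possible values. Let $r$ be the largest one with $20(r+q)<n|\mu-\hat\mu|$. If there is none, the round is correct. Otherwise, an error requires that $\test$ accepts and that $R\le r$.

By Lemma~\ref{lem:range}, there is a state $y$ from which the sums centered at $\hat\mu$ stay in $[-r,r]$ for $n$ steps with probability less than $1/20$. If $y$ is visited during the test, then at least $n$ tracked steps remain. By the strong Markov property, the probability that $y$ is visited during the test and $R\le r$ is at most $1/20$. By (C2), the probability of accepting without such a visit is at most $1/10$. So the round is wrong with probability at most $3/20$.

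Now assume (C1), so that $H\le2n$ by \eqref{eq:wait}. The process
\[
\sum_{t<u}(\nu_t-\mu)+h(Y_u)-h(Y_0)
\]
is a martingale with second moment $\expe_x\sum_{t<u}v(Y_t)$. This is at most $(u+H)\sigma^2$, by Lemma~\ref{lem:basic}(c) with $g(x)=\expe_xv(Y_0)$. Let $Z=\max_{u\le4n}|\sum_{t<u}(\nu_t-\mu)|$. Doob's inequality gives $\expe_xZ\le\Delta+2\sigma\sqrt{6n}$. Moreover, $|\hat\mu-\mu|\le Z/n$, and hence $R\le4Z$. By Markov's inequality, with probability at least $\frac45-\frac3{20}-\frac1{20}=\frac35$ the test accepts, the round is correct, and $Z\le20\,\expe_xZ$. Such a round has the claimed length.

These bounds hold conditionally on all earlier rounds. By the Azuma--Hoeffding inequality, more than half of the rounds have the required property, except with probability $e^{-L/50}$. If more than half of the intervals contain $\mu$ and have length at most $w$, then the two medians enclose $\mu$ and are within $w$ of it.
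\end{proof}

\paragraph{From monitors to tests.}
A set $B=\{y_1,\dots,y_r\}$ of distinct states, taken in this order, is a \emph{trap} if $\varphi$ is defined on $(\ell(y_1)\cdots\ell(y_r))^\omega$ and its value there differs from $\varphi(P)$ by more than $\eps$. Fix a monitor as in Def.~\ref{def:time}, and let $E$ be the event that $I_T$ has length at most $\eps$ and contains $\varphi(P)$. For all $x$ and all irreducible $Q$,
\begin{equation}\label{eq:event}
\prob^P_x(E)\ge\tfrac{17}{20},\qquad\text{and}\qquad
\prob^Q_x(E)\le\tfrac1{20}\quad\text{if }|\varphi(Q)-\varphi(P)|>\eps .
\end{equation}

\begin{lemma}\label{lem:trap}
For every family $\aB$ of disjoint traps, accepting on $E$ is an $s$-bit $\aB$-test of length $T$.
\end{lemma}
\begin{proof}
Condition (C1) follows from \eqref{eq:event}. For (C2), fix a stochastic matrix $Q$ and $B\in\aB$, and define an irreducible matrix $Q_\eta$. Outside $B$, it jumps to a uniform state with probability $\eta$ and otherwise follows $Q$. Inside $B$, it jumps to a uniform state with probability $\eta^2$ and otherwise follows the cycle $y_1\to\dots\to y_r\to y_1$.

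Equating the stationary flows into and out of $B$ gives $\pi_{Q_\eta}(\aS\setminus B)\le d\eta$. As $\eta\to0$, the stationary distribution therefore tends to the uniform distribution on the cycle, and $\varphi(Q_\eta)$ tends to the value of the periodic word. Thus $\prob^{Q_\eta}_x(E)\le1/20$ for small $\eta$. The probability of $E\cap\{\theta_B>T\}$ is a continuous function of the rows outside $B$ alone. So it is at most $1/20$ under $Q$ as well.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:decomp}]
For the upper bound, run one epoch with $L=151$, an optimal coverage test, and $n$ a sufficiently large constant multiple of $U$. Output $[0,1]$ until the epoch ends. Lemma~\ref{lem:epoch} and $\Delta\ge1/2$ give the claim.

For the lower bound, let $T=\Time(P,s,\eps)$ be finite. Every singleton is a trap, so Lemma~\ref{lem:trap} and \eqref{eq:wait} give $T\ge\Cov(P,s)\ge H/2$. Write $\mu_Q$ for the value of the frequency under $Q$. By \eqref{eq:event}, we have $|\mu_Q-\mu|\le\eps$ whenever $Q$ is irreducible and the laws of $X_0,\dots,X_T$ under $P$ and $Q$ are at total variation less than $4/5$. We apply this to two perturbations of $P$.

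\emph{The term $\Delta/\eps$.}
Choose $y$ with $|h(y)-\pi(h)|\ge\Delta/2$. Let $Q$ jump to $y$ with probability $\eta=1/(8T)$ and otherwise follow $P$. The total variation is at most $1/8$. Lemma~\ref{lem:basic}(a,b) with $g=Ph$ gives $|\pi_Q(Ph)-\pi(h)|\le\eta H\Delta\le\Delta/4$. By Lemma~\ref{lem:basic}(b) again,
\[
\eps\ge|\mu_Q-\mu|=\eta\,|h(y)-\pi_Q(Ph)|\ge\frac{\Delta}{32T}.
\]

\emph{The term $\sigma^2/\eps^2$.}
Suppose that $T\le\sigma^2/(200\eps^2)$, and put $\lambda=2\eps/\sigma^2$. The bounds already proved give $\lambda\Delta\le1/2$ and $\lambda^2\sigma^2H\le1/25$. Define
\[
Q(x,z)=P(x,z)\bigl(1+\lambda(h(z)-Ph(x))\bigr)\ge P(x,z)/2 .
\]
Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, we have $\KL(P(x,\cdot)\|Q(x,\cdot))\le\lambda^2v(x)$. By Lemma~\ref{lem:basic}(c), the relative entropy of the runs is at most $\lambda^2\sigma^2(T+H)\le0.06$. Hence $|\mu_Q-\mu|\le\eps$. Lemma~\ref{lem:basic}(b) gives $\mu_Q-\mu=\lambda V$ with $V=\pi_Q(v)$, so $V\le\sigma^2/2$.

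We show that so small a perturbation cannot halve the mean of $v$. Let $g=h_v$ and $G=\spn(g)\le H\sigma^2$, and normalize $g$ so that $|g|\le G/2$. Let $w(x)$ be the variance of $g$ under $P(x,\cdot)$, and put $W=\pi_Q(w)$. The Cauchy--Schwarz inequality gives $|(Q-P)g|\le\lambda\sqrt{vw}$, and thus $\pi_Q(|(Q-P)g|)\le\lambda\sigma\sqrt W$. The variance of $g$ under $Q(x,\cdot)$ is at least $w(x)/2$. Using $g-Pg=v-\sigma^2$, we get
\[
W\le2\pi_Q\bigl(g^2-(Qg)^2\bigr)\le2G\,\pi_Q(|g-Qg|)\le3G\sigma^2+2G\lambda\sigma\sqrt W .
\]
Hence $\sqrt W\le\sigma\sqrt{3G}+2G\lambda\sigma$. By Lemma~\ref{lem:basic}(b) and $\lambda^2G\le1/25$,
\[
\sigma^2-V\le\lambda\sigma\sqrt W\le\sigma^2\Bigl(\frac{\sqrt3}5+\frac2{25}\Bigr)<\frac{\sigma^2}2 ,
\]
which is a contradiction.
\end{proof}

\section{Monitoring BSEs on MCs}

In this section the states are observed. We construct a coverage test that does not know $P$, and we prove that no test does much better on a rapidly mixing chain.

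\subsection{Monitoring Algorithm}

\paragraph{The watch list.}
Number the states and fix $1\le m\le d$. A list initially contains the first $m$ states. When a listed state is observed, it is removed and replaced by the first state that has never been listed, if there is one. The test of length $n$ accepts if the list is empty at time $n$. It uses at most $(m+1)\lg d$ bits.

\paragraph{The monitor.}
For $j=1,2,\dots$, run an epoch with $n=n_j=2^jq$ and the watch list of length $n_j$. The number of rounds is the least odd integer that is at least $50\ln(2j^2/\delta)$. Output the interval of the last completed epoch, or $[0,1]$ if there is none.

\begin{theorem}\label{thm:monitor}
For every atom of arity $q$ and every $\delta\in(0,1)$, this monitor is $\delta$ uniformly sound. Let $L_t=\ln(2/\delta)+\ln\lg t$. Up to time $t$ it uses $O((m+q)\lg d+L_t\lg t)$ bits. For every irreducible MC and every initial state, with probability at least $1-\delta$,
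\[
|I_t|\lesssim\sigma\sqrt{\frac{L_t}t}+\frac{(\Delta+q)L_t}t
\qquad\text{for all }t\ge CL_t\Bigl(\tcov+\frac Km+q\Bigr),
\]
where $C$ is a universal constant.
\end{theorem}

For a BSE with $k$ atoms, run $k$ copies at level $\delta/k$ and combine their outputs by interval arithmetic, as in~\cite{AV,HKKM}. If the atoms are padded to a common arity, the copies share one watch list. The result is uniformly sound by the union bound.

\subsection{The Time--Memory Trade-off}

\begin{theorem}[Solution of Prob.~\ref{prob} for frequencies, up to a factor $\tau\lg^5d$]\label{thm:main}
Consider an irreducible MC and a frequency with value $\mu$. Let $0<\eps<\min(\mu,1-\mu)$ and $s\ge C\lg(H/\eps)$, where $C$ is a sufficiently large universal constant. Then
\[
\frac{\sigma^2}{\eps^2}+\frac\Delta\eps+H+\frac{K}{\tau s\lg^4d}
\;\lesssim\;\Time(P,s,\eps)\;\lesssim\;
\frac{\sigma^2}{\eps^2}+\frac\Delta\eps+\Bigl(H+\frac Ks\Bigr)\lg d .
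\]
\end{theorem}

By Lemma~\ref{lem:basic}(a,d), this gives the formula in the abstract up to a factor polynomial in $\tau$ and $\lg d$. The monitor of Thm.~\ref{thm:monitor} knows neither $P$ nor $\eps$, and it attains the upper bound up to the doubly logarithmic factor $L_t$ in time and memory.

The quadratic barrier is not specific to frequencies. Suppose that each state carries an \emph{attribute} from a fixed alphabet and that $\varphi$ reads only the attributes. The monitor still sees the states.

\begin{theorem}\label{thm:bse}
Suppose that the values of $\varphi$ on two periodic words, with periods at most $r$, differ by more than $2\eps$. Suppose that each letter of these words is carried by at least $\beta d$ states. Then there is $c=c(r,\beta)>0$ such that, for every irreducible MC and every $s\ge\lg H$,
\[
\Time(P,s,\eps)+H\ge\frac{c\,d^2}{\tau s\lg^3d}.
\]
\end{theorem}

For example, take groups $A,B$ and decisions $Y,N$. Demographic parity $\rho(Y\mid A)-\rho(Y\mid B)$ has value $1$ on $(AYBN)^\omega$ and $-1$ on $(ANBY)^\omega$. The theorem applies to it for every $\eps<1$.

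Both theorems rest on a bound that assumes nothing about mixing. Recall Matthews' lower bound: if $N$ states have pairwise expected hitting times at least $\alpha H$, then visiting all of them takes expected time at least $\alpha H\ln N$~\cite{Matthews,AF}. Verifying these visits with little memory takes much longer.

\begin{theorem}[Matthews' bound with memory]\label{thm:matthews}
Consider an irreducible MC, and let $s\ge\lg H$.
\begin{enumerate}
\item[(a)] Let $B_1,\dots,B_N$ be disjoint nonempty sets and let $1\le b\le H$ be an integer. Suppose that $\prob_x(\theta_{B_i}\le2b)\le1/(8\lceil\lg d\rceil)$ whenever $x\in B_j$ and $j\ne i$. Then the length $T$ of every $s$-bit test for these sets satisfies $T+H\gtrsim bN/s$.
\item[(b)] Let $0<\alpha\le1$. Suppose that there are $N$ states with $\expe_x\theta_y\ge\alpha H$ for all distinct $x,y$ among them. Then
\[
\Cov(P,s)\ge c_\alpha H\,(N/s)^{\alpha/(16\ln(8/\alpha))},
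\]
where $c_\alpha>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Key Idea}

For each $i$ we construct a chain $Q_i$ that never enters $B_i$ but otherwise resembles $P$. A test must distinguish $P$ from every $Q_i$. The visits to different sets are dependent, but we can generate them from $N$ independent Poisson processes so that deleting the $i$th process yields exactly $Q_i$. After a block of about $b$ steps, the memory holds $O(s)$ bits about all these processes together, and so $O(s/N)$ bits about a typical one. The test therefore needs about $N/s$ blocks.

\subsection{Technical Proofs of Correctness}

\paragraph{The watch list.}

\begin{lemma}\label{lem:watch}
The watch list satisfies (C2) for all singletons. It satisfies (C1) if its length is at least $10(K/m+\tcov)$.
\end{lemma}
\begin{proof}
The list is empty only if every state was visited. A state $y$ stays on the list for at most $1+H(y)\le2H(y)$ steps in expectation. The list has $m$ entries until the last state is inserted, so this insertion occurs after at most $2K/m$ steps in expectation. At most $1+\tcov$ further steps are needed in expectation. Markov's inequality gives (C1).
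\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:monitor}]
By Lemma~\ref{lem:epoch}, epoch $j$ fails with probability at most $\delta/(2j^2)$, and these probabilities sum to less than $\delta$. The lengths of the epochs grow geometrically, so the last epoch $j$ completed by time $t$ has $j\le\lg t$ and $n_j\gtrsim t/L_t$. For $t$ in the stated range, Lemma~\ref{lem:watch} gives (C1) in this epoch, and Lemma~\ref{lem:epoch} gives the bound on the length. The monitor stores the list, the window, and $O(L_t)$ registers.
\end{proof}

\paragraph{Separated sets.}
The next lemma contains the main argument.

\begin{lemma}\label{lem:core}
Let $B_1,\dots,B_N$ be disjoint nonempty sets with union $A$. Let $1\le b\le H$ be an integer, and let $\gamma,\gamma'>0$ satisfy $\gamma+\gamma'<1$. Suppose that $\prob_x(\theta_{B_i}\le2b)\le\gamma$ for all $i$ and all $x\in A\setminus B_i$. Consider an $s$-bit test of length $T$ for these sets. For $a>0$ and an integer $k\ge0$, put
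\[
s'=s+\lg(d(T+1)),\qquad\varrho=\frac{\gamma+\gamma'}{1-e^{-a}}.
\]
Then
\[
\frac{T+H}b\ge\min\Bigl\{\frac{\gamma'N}6,\ \frac1{160\,e^{ka}s'/N+80\,\varrho^k}\Bigr\}.
\]
\end{lemma}
\begin{proof}
We may assume that $H/b<\gamma'N/6$, and hence that $N>6$.

\emph{Step 1: blocks.}
An \emph{excursion} is the part of a run between two consecutive visits to $A$. A \emph{block} starts in $A$ and ends at the first time $\xi\ge b$ at which the run is in $A$. Call an index $i$ \emph{obstructed} if $\prob_x(\xi>2b,\ X_\xi\in B_i)>\gamma'$ for some $x\in A$. On this event the last excursion of the block has length greater than $b$ and ends in $B_i$.

For such $i$ and $x$, divide the run into cycles, each consisting of a block from $x$ followed by a wait for $x$. A cycle has mean length at most $b+2H\le3H$. By the renewal-reward theorem, the long-run fraction of time spent in excursions that end in $B_i$ is at least $\gamma'b/(3H)$. These fractions sum to at most one, so fewer than $N/2$ indices are obstructed.

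Let $\mathcal I$ be the set of unobstructed indices other than $1$. Then $|\mathcal I|\ge N/4$, and
\begin{equation}\label{eq:block}
\prob_x(\text{the block visits }B_i)\le\gamma+\gamma'\qquad(i\in\mathcal I,\ x\in A\setminus B_i).
\end{equation}
We start the test in a fixed state of $B_1$.

\emph{Step 2: the alternative chains.}
For $x\in A$ let $p_j(x)$ be the probability that an excursion from $x$ ends in $B_j$. For $i\in\mathcal I$ define
\begin{equation}\label{eq:Qi}
\psi_i(z)=\prob_z(X_{\theta_A}\notin B_i),\qquad Q_i(x,z)=\frac{P(x,z)\psi_i(z)}{P\psi_i(x)},
\end{equation}
keeping the row of $P$ where the denominator vanishes. Outside $A$ we have $P\psi_i=\psi_i$. On $A\setminus B_i$ we have $P\psi_i=1-p_i$, which is positive by \eqref{eq:block}. The factors $\psi_i$ therefore telescope along an excursion. From $x\in A\setminus B_i$, a $Q_i$-excursion is a $P$-excursion conditioned not to end in $B_i$. In particular, $Q_i$ never visits $B_i$, and (C2) gives
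\begin{equation}\label{eq:reject}
\prob^{Q_i}(\text{accept})\le1/10 .
\end{equation}
This is the only use of (C2).

\emph{Step 3: independent sources.}
Take independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_N$ on $[0,\infty)$, each with a pointer at $0$. Generate a block as follows. While the run waits at $z\in A$, all pointers advance simultaneously, pointer $j$ at speed $p_j(z)$. When a pointer $j$ reaches a new point of $\Pi_j$, append an excursion from $z$ conditioned to end in $B_j$. Repeat until the block is complete. By the memoryless property, this produces a $P$-block. For $i\in\mathcal I$ and a start in $A\setminus B_i$, ignoring the points of $\Pi_i$ produces a $Q_i$-block, by Step~2. We couple these runs by sharing all other randomness, including the coins of the test.

Let $\Lambda_i$ be the final position of pointer $i$ in the $Q_i$-run. This run is independent of $\Pi_i$. If $\Pi_i$ has no point in $[0,\Lambda_i]$, then the two runs coincide. Otherwise the $P$-run visits $B_i$, almost surely. By \eqref{eq:block}, $\expe(1-e^{-\Lambda_i})\le\gamma+\gamma'$. Thus $\prob(\Lambda_i>a)\le\varrho$ for every start in $A\setminus B_i$.

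When pointer $i$ passes a multiple of $a$, the $Q_i$-run is waiting in a state of $A\setminus B_i$. The unread parts of the other processes are fresh, and the rest of the block is an initial part of a full block from this state. By induction,
\begin{equation}\label{eq:tail}
\prob(\Lambda_i>ka)\le\varrho^k .
\end{equation}

\emph{Step 4: the information in one block.}
Freeze the memory of the test at time $T$. The \emph{configuration} at a block boundary $t$ consists of $X_t$, the memory, and $\min(t,T)$. There are at most $e^{s'}$ configurations. They form a Markov chain, with kernel $F$ under $P$ and kernel $F_i$ under $Q_i$. Configurations whose state is in $B_i$ do not occur under $Q_i$, and on these we set $F_i=F$.

Fix a configuration $c$, and let $M$ be the next configuration in the $P$-run of Step~3. Let $G_i$ be the indicator that $\Pi_i$ has no point in $[0,ka]$. The $G_i$ are independent, so their mutual informations with $M$ satisfy
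\[
\sum_i\mathrm I(M;G_i)\le\mathrm I(M;G_1,\dots,G_N)\le s'.
\]
Let $i\in\mathcal I$ be such that the state of $c$ is not in $B_i$, and let $\tilde F_i$ be the law of $M$ given $G_i=1$. Since $\prob(G_i=1)=e^{-ka}$,
\[
\Hel(\tilde F_i,F(c,\cdot))\le\KL(\tilde F_i\|F(c,\cdot))\le e^{ka}\,\mathrm I(M;G_i).
\]
Conditioning on $G_i=1$ does not change the law of the $Q_i$-run. Under this condition the two runs coincide unless $\Lambda_i>ka$. By \eqref{eq:tail}, $\Hel(\tilde F_i,F_i(c,\cdot))\le2\varrho^k$. Put $e_i(c)=\Hel(F(c,\cdot),F_i(c,\cdot))$. Since $\sqrt{\Hel}$ is a metric, every configuration $c$ satisfies
\begin{equation}\label{eq:oneblock}
\frac1{|\mathcal I|}\sum_{i\in\mathcal I}e_i(c)\le\frac{2e^{ka}s'}{|\mathcal I|}+4\varrho^k\le\frac{8e^{ka}s'}N+4\varrho^k .
\end{equation}

\emph{Step 5: summing over blocks.}
Let $J=\lceil T/b\rceil$, and let $M_0,\dots,M_J$ be the successive configurations. The last one determines the verdict. With all expectations taken under $P$, define
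\[
D_i=\expe\sum_{j<J}e_i(M_j),\qquad Z_j=\prod_{l<j}\sqrt{\frac{F_i(M_l,M_{l+1})}{F(M_l,M_{l+1})}} .
\]
Then $Z_j^2$ is a supermartingale, and
\[
\expe(Z_{j+1}\mid M_0,\dots,M_j)=Z_j\bigl(1-e_i(M_j)/2\bigr).
\]
Let $\vartheta$ be the first $j$ with $Z_j\ge2$, or $J$ if there is none. We obtain $\expe Z_\vartheta\ge1-D_i$ and $\expe Z_\vartheta^2\le1$, and therefore $\expe(Z_\vartheta-1)^2\le2D_i$. If $Z_J<1/2$, then $|Z_\vartheta-1|\ge1/2$. Hence $\prob(Z_J<1/2)\le8D_i$. By (C1) and \eqref{eq:reject},
\[
\frac1{10}\ge\expe\bigl(Z_J^2\,\mathbf 1\{\text{accept}\}\bigr)\ge\frac14\Bigl(\frac45-8D_i\Bigr).
\]
So $D_i\ge1/20$ for every $i\in\mathcal I$. Averaging over $i$ and using \eqref{eq:oneblock} gives $1/20\le J(8e^{ka}s'/N+4\varrho^k)$. Finally, $J\le(T+H)/b$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:matthews}]
In both parts we may assume that the test has length $T\le dH$. Since $d\le2H$ and $s\ge\lg H$, this gives $s'\lesssim s$.

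For (a), take $k=\lceil\lg d\rceil$, $a=1/k$, and $\gamma=\gamma'=1/(8k)$. Then $1-e^{-a}\ge1/(2k)$, so $\varrho\le1/2$ and $\varrho^k\le1/N$. Since $k\lesssim s$, both terms of the minimum in Lemma~\ref{lem:core} are $\gtrsim N/s$.

For (b), by \eqref{eq:wait} we may assume that $N\ge s'$ and $H\ge4/\alpha$. The Markov property at time $2b$ gives, for every set $B\ne\aS$,
\begin{equation}\label{eq:quantile}
\prob_x(\theta_B\le2b)\le1-\frac{\expe_x\theta_B-2b}{H(B)} .
\end{equation}
With $b=\lfloor\alpha H/4\rfloor$, the $N$ singletons thus satisfy the hypothesis of Lemma~\ref{lem:core} for $\gamma=1-\alpha/2$. Take $\gamma'=\alpha/4$, $a=\ln(8/\alpha)$, and $k=\lfloor\ln(N/s')/(2a)\rfloor$. Then $\varrho\le1-\alpha/8$, and so
\[
e^{ka}s'/N\le(s'/N)^{1/2},\qquad\varrho^k\le2(s'/N)^{\alpha/(16a)} .
\]
The claim follows because $T+H\le3T$.
\end{proof}

\paragraph{Finding separated sets.}
A run visits few states before it mixes. As a consequence, every family contains a large separated subfamily.

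\begin{lemma}\label{lem:pack}
Let $s\ge\lg H$, and let $\aB$ consist of $n$ disjoint nonempty sets with $|B|\le r$ and $H(B)\ge H_0$. The length $T$ of every $s$-bit $\aB$-test satisfies
\[
T+H\gtrsim\frac{nH_0}{r\tau s\lg^3d}.
\]
\end{lemma}
\begin{proof}
Put $\gamma=1/(8\lceil\lg d\rceil)$ and $u=\tau\lceil\log_2(4/\gamma)\rceil\lesssim\tau\lg d$. If $H_0<8u/\gamma$, the claim follows from $H\ge d/2\ge n/2$. Otherwise put $b=\lfloor\gamma H_0/8\rfloor\ge1$.

There is an independent random time $\Gamma\le u$ at which the laws from any two initial states are within total variation $\gamma/4$. Fix $B\in\aB$, put $g(x)=\expe_x\theta_B$, and let $z$ maximize $g$. For every $x$,
\begin{align*}
H(B)&\le u+\expe_zg(X_\Gamma)\le u+\tfrac\gamma4H(B)+\expe_xg(X_\Gamma)\\
&\le u+\tfrac\gamma4H(B)+g(x)+H(B)\,\prob_x(\theta_B<u).
\end{align*}
The last step separates the cases $\theta_B\ge\Gamma$ and $\theta_B<\Gamma$. Together with \eqref{eq:quantile}, this yields
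\[
\prob_x(\theta_B\le2b)\le\frac{2b+u}{H_0}+\frac\gamma4+\prob_x(\theta_B<u)\le\frac{3\gamma}4+\prob_x(\theta_B<u).
\]

Draw an arc from $B'$ to $B\ne B'$ if $\prob_x(\theta_B<u)>\gamma/4$ for some $x\in B'$. The sets are disjoint, so $\sum_B\prob_x(\theta_B<u)\le u$, and every out-degree is at most $4ru/\gamma$. By Tur\'an's theorem, there are $N\ge n/(8ru/\gamma+1)$ sets with no arcs between them. They satisfy the hypothesis of Thm.~\ref{thm:matthews}(a), and $bN\gtrsim\gamma^2nH_0/(ru)\gtrsim nH_0/(r\tau\lg^3d)$.
\end{proof}

\paragraph{The trade-off.}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Order the states so that $H(y_1)\ge\dots\ge H(y_d)$. Some $n$ satisfies $nH(y_n)\ge K/(1+\ln d)$, because $\sum_{n\le d}1/n\le1+\ln d$. Apply Lemma~\ref{lem:pack} to the first $n$ singletons. With \eqref{eq:wait} this gives
\[
\Cov(P,s)\gtrsim H+\frac K{\tau s\lg^4d}.
\]
Lemma~\ref{lem:watch}, with $m$ of order $\min(d,s/\lg d)$, gives $\Cov(P,\lfloor s/2\rfloor)\lesssim(H+K/s)\lg d$. Both claims now follow from Thm.~\ref{thm:decomp}. The quantity $U$ is polynomial in $H/\eps$, so the remaining bits suffice for the upper bound.
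\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:bse}]
The value of one of the two words differs from $\varphi(P)$ by more than $\eps$. We can choose $n=\lfloor\beta d/r\rfloor$ disjoint sets of states that each spell its period. These sets are traps. At least half of them have $\pi(B)\le2/n$, and hence $H(B)\ge n/2-1$ by Lemma~\ref{lem:basic}(d). Apply Lemmas~\ref{lem:trap} and~\ref{lem:pack}. Small values of $d$ are absorbed in $c$.
\end{proof}

\subsection{Comparison with the Existing Approaches}

\paragraph{A bound on the mixing time.}
Given a bound $\bar\tau$ and a stationary start, the monitor of~\cite{HKKM} needs on the order of $\bar\tau/\eps^2$ observations. Theorem~\ref{thm:monitor} replaces $\bar\tau$ in this term by the true variance $\sigma^2$, at the price of the coverage test. For monitors that are sound from every initial state, a loose bound does not reduce this price.

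\begin{proposition}\label{prop:loose}
Consider a frequency with $\eps<\min(\mu,1-\mu)$. In Def.~\ref{def:time}, require soundness only on $P$ and on the chains with mixing time at most $\bar\tau$. If such a monitor succeeds at time $T$ and $\bar\tau\ge28T+3$, then $T\ge\Cov(P,s)$.
\end{proposition}
\begin{proof}
We verify (C2) for the event $E$ of \eqref{eq:event}. Given $Q$ and $y$, make $y$ absorbing. Then, at every step, restart with probability $\eta=1/(20T+1)$ from a distribution that has full support and mass $1-\zeta$ on $y$. The resulting chain is irreducible, has mixing time at most $\lceil(\ln4)/\eta\rceil\le\bar\tau$, and has stationary mass at least $1-\zeta$ on $y$. For small $\zeta$ it gives $E$ probability at most $1/20$. It agrees with $Q$ until the first restart or visit to $y$. So $\prob^Q_x(E,\ \theta_y>T)\le1/20+\eta T\le1/10$.
\end{proof}

\paragraph{A bound on the transition probabilities.}
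Statistical model checking of long-run properties often assumes a known lower bound on the nonzero transition probabilities~\cite{Daca}. The quadratic barrier survives this assumption.

\begin{proposition}\label{prop:pmin}
In Def.~\ref{def:time}, require soundness instead on the chains that have one recurrent class and no transition probability in $(0,1/4)$. For infinitely many $d$ there is an irreducible chain of this kind, with $H\lesssim d\lg d$, on which monitoring any frequency with $\eps<\min(\mu,1-\mu)$ and $s\ge\lg H$ requires $T+H\gtrsim d^2/(s\lg^3d)$.
\end{proposition}
\begin{proof}
Let $N\ge4$ be a power of two, and let $r$ be the least power of two with $2^r\ge20N^2$. A complete binary tree leads from a root $o$ to leaves $u_1,\dots,u_N$. Add the edges
\[
u_i\to w_i\to y_i,\qquad u_i\to z_{i,1}\to\dots\to z_{i,r}\to y_i,\qquad z_{i,j}\to o,
\]
and a complete binary tree that leads from $y_i$ to the leaves $z_{i,1},\dots,z_{i,r}$. Every state has one or two successors, and $P$ chooses among them uniformly. The number of states is of order $Nr$. A return to $o$ takes $O(\lg N)$ steps in expectation and visits any given state with probability at least $1/(2Nr)$. Hence $H\lesssim d\lg d$.

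We may assume that $T\le N^2$. Put $B_i=\{w_i\}$. Each descent from $o$ reaches $w_i$ with probability $1/(2N)$, so for large $N$ the hypothesis of Thm.~\ref{thm:matthews}(a) holds with $b$ of order $N/\lg d$. Its proof uses (C2) only through \eqref{eq:reject}, which we now verify for the event $E$.

We have $\psi_i\ge1/3$ except at $w_i$, so the nonzero entries of $Q_i$ in \eqref{eq:Qi} are at least $1/4$. The function $\psi_i$ has the same value at $o$, $y_i$, and all $z_{i,j}$. Under $Q_i$, the state $y_i$ is therefore reached within $T$ steps with probability at most $T2^{-r}\le1/20$. Making $y_i$ absorbing in $Q_i$ gives an admissible chain, whose frequency is $0$ or $1$ and under which $E$ has probability at most $1/20$. Thus $\prob^{Q_i}(E)\le1/10$. We conclude that $T+H\gtrsim N^2/(s\lg d)$.
\end{proof}

\paragraph{Slowly mixing chains.}
The following examples show that the factor $\tau$ in Thm.~\ref{thm:main} is needed for some chains and not for others, and that the exponent in Thm.~\ref{thm:matthews}(b) must tend to zero with $\alpha$.

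\begin{example}
Take $d/r\ge2$ directed paths of $r$ states each. From the end of a path, jump to the start of a uniformly chosen path. Then $r\le\tau\le2r$, and $K$ has order $d^2$. A test can reject every transition that is impossible under $P$ and, from time $r$ on, watch only the ends of the paths. So $\Cov(P,s)\lesssim(H+K/(\tau s))\lg d$ for $s\ge4\lg d$.
\end{example}

\begin{example}
For the random walk on the three-dimensional torus, $H$ has order $d$ and $\tau$ has order $d^{2/3}$. The standard Green function estimate gives $\prob_x(\theta_y\le2b)\lesssim1/\operatorname{dist}(x,y)+b/d$. Apply Thm.~\ref{thm:matthews}(a) to a grid whose spacing is a large multiple of $\lg d$, with $b$ a small multiple of $d/\lg d$. This gives $\Cov(P,s)\gtrsim K/(s\lg^4d)$ for $s\ge\lg H$.
\end{example}

\begin{example}
Fix $\kappa\ge1$, and divide $d=m^2$ states into $m$ clusters of size $m$. With probability $1/(\kappa m)$ jump to a uniform state, and otherwise move to a uniform state of the current cluster. Theorem~\ref{thm:matthews}(b) applies with $N=d$ and $\alpha$ of order $1/\kappa$. With $O(m)$ bits, a test can check that each cluster was covered during a single stay. For large $m$, a stay lasts $2m\ln m$ steps with probability at least $m^{-3/\kappa}$, and then it covers the cluster with probability at least $1/2$. So $O(\sqrt d)$ bits and $O_\kappa(d^{1+2/\kappa})$ steps suffice.
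\end{example}

\section{Conclusion}

Under full observation, all bounded specification expressions can be monitored without stationarity or a mixing-time bound, and the intervals for their atoms shrink at a rate governed by the true variance. The price is an initial wait that is inversely proportional to the memory, until the memory is large enough for the cover time to dominate. On rapidly mixing chains no sound monitor avoids this price, even one designed for the system that it observes.

Our matching bounds concern frequencies at a constant confidence level. For general BSEs we prove only the memory term of the lower bound. For slowly mixing chains a gap of $\tau$, besides logarithms, remains in that term, and the examples show that both ends of the gap occur. Determining $\Cov(P,s)$ for each such chain, and under partial observation, is open. We have not optimized the constants or evaluated the monitor experimentally.

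\end{document}
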